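# A nonlinear block splitting method for sectorial complex symmetric systems: global convergence at a rate fixed by the sector angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Block splitting methods solve a complex symmetric linear system with semi-definite real and imaginary parts by a bounded number of real positive definite solves per digit. We prove a nonlinear counterpart. Let $F:\mathbb C^n\to\mathbb C^n$ be continuous, with symmetric Jacobians with respect to the real and imaginary parts of its argument. Suppose that the numbers $(v-w)^*(F(v)-F(w))$, $v\ne w$, are nonzero and lie in a known sector of opening less than $\pi$. Then, from any starting point, a block splitting iteration halves the energy error by approximately solving a bounded number of real convex problems in $n$ variables. This number, the relaxation parameter and the inner tolerance depend only on the opening. No holomorphy, Hölder continuity or strong monotonicity is assumed. The proof rests on a dimension-free rigidity theorem for such maps. For networks whose edge laws satisfy the sector condition with a fixed angle, we obtain almost-linear expected running time, up to polylogarithmic factors in the accuracy and the range of the data.

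**Keywords** Block splitting · Complex symmetric nonlinear systems · Global convergence · Sector condition · Quasisymmetric maps · Nonlinear networks

**Mathematics Subject Classification** 65H10 · 65F10 · 47H05 · 65Y20

## 1 Introduction

We consider a large system of nonlinear equations

$$F(v)=0,\qquad v\in\mathbb C^n. \tag{1.1}$$

The literature on complex symmetric systems usually assumes that its Jacobian has the form

$$F'(v)=W(v)+iT(v), \tag{1.2}$$

where $W$ and $T$ are real, symmetric and positive semi-definite, and $W+T$ is positive definite. The motivating applications include damped nonlinear waves and Ginzburg–Landau equations.

The linear case is well understood. The real-valued method of Axelsson and Kucherov [1], the PMHSS method [2] and the PGSOR method [3] need only solves with real positive definite combinations of $W$ and $T$. Their convergence factors are bounded by absolute constants below one. The parameterized block splitting (PBS) method of Huang [4] belongs to the same family.

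For nonlinear systems, such a splitting is normally used as the inner solver of Newton's method or of the modified Newton method [5],

$$u_k=v_k-F'(v_k)^{-1}F(v_k),\qquad v_{k+1}=u_k-F'(v_k)^{-1}F(u_k). \tag{1.3}$$

Local, semi-local and backtracking versions of such schemes are analyzed in [6, 7], among many other papers. Zhang, Wu, Xiao and Xie [8] combined (1.3) with PBS. Their analysis is local, and its radius and inner iteration count involve Hölder constants and bounds on the Jacobian and its inverse. In their experiments, however, neither the best parameters nor the iteration counts depend noticeably on the mesh. They leave open the theoretical choice of the parameters and of the inner tolerance, as well as convergence beyond the local regime.

Behind these questions lies a more basic one: does the uniform reduction of complex problems to real ones survive nonlinearity? We show that it does, if the real blocks are kept nonlinear. Our hypotheses are a symmetry condition and a sector condition on all of $\mathbb C^n$ (Assumption 3.1). They extend (1.2) to non-holomorphic maps such as $|v|^2v$. Under these hypotheses we prove the following.

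1. The energy $\operatorname{Re}h^*(F(v+h)-F(v))$ has the main properties of a positive quadratic form, up to constants that depend only on the angle (Theorem 4.1).
2. A nonlinear block splitting (NLBS) method converges linearly from every starting point. Its parameters, inner tolerance and rate depend only on the angle (Theorem 4.2).
3. For a fixed angle, a network with $m$ sectorial edge laws can be solved in expected time $m^{1+o(1)}$, up to polylogarithmic factors. If only its diagonal terms are nonlinear, polylogarithmically many real positive definite *linear* systems suffice (Theorem 5.1).

The closest earlier results assume either quantitative bounds on $F$ or a convex potential. Zarantonello's iteration [9] converges at a rate determined by Lipschitz and strong monotonicity constants. The graph-independent rate for resistive networks in [10] depends on contraction constants of the branch laws. Mirror methods [11, 12] admit non-Euclidean geometry, but their linear rates require a convex function that is assumed comparable to $F$. Iterative refinement solves $\ell_p$ regression [13], and Chen and Ye [14] use it to split $\ell_{q,p}$ multicommodity flow problems into single-commodity ones. Both works minimize specific convex objectives. Our maps need not have a real potential, and the comparability is a conclusion.

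We use several known ideas. The inner iteration is a Gauss–Seidel form of mirror descent [11], analyzed through the three-point identity of [15], and it is recentred as in iterative refinement. The energy and the change of its base point are modelled on the quasi-norm technique for the $p$-Laplacian [16, 17]. The scalar Lemma 4.1 is due to Kovalev [18].

Throughout, $h^*$ is the conjugate transpose, $\langle h,g\rangle=\operatorname{Re}(h^*g)$, and $\|\cdot\|$ is the Euclidean norm. A matrix $M$ is called symmetric if $M^T=M$. For $0<\theta<\pi/2$ we put

$$\Sigma_\theta=\{z\in\mathbb C\setminus\{0\}:|\arg z|\le\theta\},\qquad \delta=\cos\theta .$$

Section 2 recalls block splitting for linear systems, and Sect. 3 defines the nonlinear method. Section 4 proves its global convergence. Section 5 gives complexity bounds and examples, and Sect. 6 concludes.

## 2 Block splitting for linear systems

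Let $A=W+iT$ be as in (1.2). PBS transforms the real two-by-two form of $Av=b$ by constant block matrices and then performs block Gauss–Seidel sweeps. We use the variant in which the transformation is a rotation. Put

$$F(v)=e^{-i\pi/4}(Av-b),\qquad H=\operatorname{Re}(e^{-i\pi/4}A)=(W+T)/\sqrt2 .$$

With $v=x+iy$, one relaxed sweep reads

$$\begin{cases}Hx_{l+1}=Hx_l-\alpha\operatorname{Re}F(x_l+iy_l),\\ Hy_{l+1}=Hy_l-\alpha\operatorname{Im}F(x_{l+1}+iy_l).\end{cases}\tag{2.1}$$

This is the PGSOR method [3]. For $\alpha=2/(1+\sqrt2)$ its spectral radius is $3-2\sqrt2$, whatever $W$ and $T$ are.

**Remark 2.1** This uniformity comes from three properties of the energy $h^*Hh$. It is homogeneous. It controls the mixed terms $g^*Ah$. Finally, it is the sum of the energies of $\operatorname{Re}h$ and $\operatorname{Im}h$. Theorem 4.1 recovers all three, up to constants, for nonlinear maps.

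## 3 The nonlinear block splitting method

**Assumption 3.1** The map $F:\mathbb C^n\to\mathbb C^n$ is continuous and satisfies the following conditions.

(A1) (Symmetry condition) With $v=x+iy$, the complex matrices $\partial F/\partial x$ and $\partial F/\partial y$ are symmetric. The derivatives are understood in the sense of distributions.

(A2) (Sector condition) For some $\varphi\in\mathbb R$ and $\theta\in(0,\pi/2)$,

$$e^{-i\varphi}(v-w)^*(F(v)-F(w))\in\Sigma_\theta\qquad\text{for all }v\ne w .$$

Condition (A1) is equivalent to the symmetry of the two Wirtinger derivatives $F_v$ and $F_{\bar v}$. For a holomorphic map on a convex domain, (1.2) gives (A1) and (A2) on that domain, with $\varphi=\theta=\pi/4$.

**Remark 3.1** An entire holomorphic map satisfying (A2) is affine, by Liouville's theorem applied to $h^*F'(v)h$. A theory on all of $\mathbb C^n$ must therefore admit non-holomorphic maps.

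Locally nothing is lost. Let $F$ be holomorphic and satisfy (1.2) near a zero $v_*$, and put $h=v-v_*$. Expand a holomorphic potential of $F$ in monomials and use the polarization identity

$$h_{i_1}\cdots h_{i_k}=\frac1{2^kk!}\sum_{\epsilon_j=\pm1}\epsilon_1\cdots\epsilon_k(\epsilon_1h_{i_1}+\dots+\epsilon_kh_{i_k})^k .$$

This gives $F(v)=F'(v_*)h+\sum_{k\ge2}\sum_jc_{kj}\xi_{kj}(\xi_{kj}^Th)^k$, where the $\xi_{kj}$ are real, $\|\xi_{kj}\|\le1$, and $\sum_j|c_{kj}|$ grows at most geometrically in $k$. Replace each $\xi_{kj}^Th$ by its projection onto the disc $|z|\le r$. The map is unchanged for $\|h\|\le r$, and the double sum becomes globally Lipschitz with constant $O(r)$. For small $r$, the new map satisfies Assumption 3.1 with $\varphi=\pi/4$ and $\theta=\pi/3$.

From now on we replace $F$ by $e^{-i\varphi}F$, so that $\varphi=0$. Define the *energy*

$$D(v,w)=\langle v-w,F(v)-F(w)\rangle,\qquad D_v(h)=D(v,v+h).$$

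It is symmetric in $v$ and $w$, and positive for $v\ne w$. In Sect. 2 it is $D_v(h)=h^*Hh$.

Convolution with a smooth, compactly supported probability density preserves Assumption 3.1, since $\Sigma_\theta$ is convex. Thus $F$ is a locally uniform limit of smooth maps that satisfy the assumption with the same $\theta$.

The nonlinear counterpart of $H$ is the real map

$$P_v(x)=\operatorname{Re}\,[F(v+x)-F(v)],\qquad x\in\mathbb R^n .$$

For smooth $F$, its Jacobian is symmetric by (A1). Hence $P_v$ is the gradient of

$$\Phi_v(x)=\int_0^1x^TP_v(tx)\,dt,$$

and by approximation this also holds for continuous $F$. By (A2), $\Phi_v$ is strictly convex. Solving $P_v(x)=r$ therefore means minimizing $J(x)=\Phi_v(x)-r^Tx$. The minimum exists by Lemma 4.2 below, and it is at most $J(0)=0$.

Fix a relative tolerance $\sigma\in[0,1)$ and an absolute tolerance $\Gamma\ge0$. We write $P_v(x)\approx r$ if

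$$J(x)\le(1-\sigma)\min J+\sigma\Gamma . \tag{3.1}$$

**Algorithm 1** The NLBS method for solving (1.1).

1. Choose any $v_0\in\mathbb C^n$, a relaxation parameter $\alpha>0$ and a number $\ell$ of sweeps.
2. For $k=0,1,2,\dots$:

   2.1 Set $x_0=y_0=r_0=s_0=0\in\mathbb R^n$.

   2.2 For $l=0,\dots,\ell-1$, compute
   $$\begin{cases}r_{l+1}=r_l-\alpha\operatorname{Re}F(v_k+x_l+iy_l),&P_{v_k}(x_{l+1})\approx r_{l+1},\\ s_{l+1}=s_l-\alpha\operatorname{Im}F(v_k+x_{l+1}+iy_l),&P_{v_k}(y_{l+1})\approx s_{l+1}.\end{cases}\tag{3.2}$$

   2.3 Set $v_{k+1}=v_k+x_\ell+iy_\ell$.

As in (1.3), one operator is frozen during each outer step. For affine $F$ and exact solves, (3.2) reduces to (2.1).

## 4 Global convergence of the nonlinear block splitting method

In this section $F$ satisfies Assumption 3.1 with $\varphi=0$. The letter $C$ denotes positive constants that depend only on $\theta$, and $C_\varepsilon$ may also depend on $\varepsilon$. Their values may change from one occurrence to the next. An inequality containing $\varepsilon$ is asserted for every $\varepsilon\in(0,1]$. When such inequalities are chained, each new $\varepsilon$ is chosen after the preceding constants have been fixed.

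The first lemma is the planar case of Kovalev's theorem on $\delta$-monotone maps [18]. We include a proof for completeness.

**Lemma 4.1** *There are exponents $0<\beta\le1\le q$, depending only on $\theta$, with the following property. If $a:\mathbb C\to\mathbb C$ satisfies $(a(z)-a(z'))/(z-z')\in\Sigma_\theta$ for all $z\ne z'$, then for all $z,h,\lambda\in\mathbb C$,*

$$|a(z+\lambda h)-a(z)|\le C\max\{|\lambda|^\beta,|\lambda|^q\}\,|a(z+h)-a(z)| . \tag{4.1}$$

*Proof* The case $h=0$ is trivial. Otherwise, passing to $\lambda\mapsto(a(z+\lambda h)-a(z))/h$, we may assume $z=0$, $h=1$ and $a(0)=0$.

Put $\gamma=\theta+\pi/2$. If $z_1,z_2$ subtend an angle of at least $\gamma$ at a point $z$, then $a(z_1),a(z_2)$ subtend an angle of at least $\gamma-2\theta=\pi/2-\theta$ at $a(z)$. Consequently

$$|a(z)-a(z_1)|\le\delta^{-1}|a(z_1)-a(z_2)| . \tag{4.2}$$

Let $\mathbb B(r)$ be the closed disc with centre $1/2$ and radius $r$. The points $0$ and $1$ subtend an angle of at least $\gamma$ at every point of $\mathbb B(r_0)$, where $r_0=\frac12\cot(\gamma/2)$. Hence $\operatorname{diam}a(\mathbb B(r_0))\le2|a(1)|/\delta$. From any point of $\mathbb B(r/\sin(\gamma/2))\setminus\mathbb B(r)$, the two tangents to $\mathbb B(r)$ make an angle of at least $\gamma$. So (4.2) gives

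$$\operatorname{diam}a\big(\mathbb B(r/\sin(\gamma/2))\big)\le(1+2/\delta)\operatorname{diam}a(\mathbb B(r)).$$

Iterating, we obtain $|a(\lambda)|\le C(1+|\lambda|)^q|a(1)|$ for some $q\ge1$. This proves (4.1) for $|\lambda|\ge1$. Undoing the normalization, it also gives a constant $C_1\ge1$ such that

$$|a(z+h')-a(z)|\le C_1|a(z+h)-a(z)|\qquad\text{whenever }|h'|\le|h| .$$

The function $\mu(t)=\operatorname{Re}a(t)$ is increasing, and for $t>0$,

$$\mu(2t)-\mu(t)\ge\delta|a(2t)-a(t)|\ge(\delta/C_1)\,\mu(t).$$

With $2^\beta=1+\delta/C_1$, it follows that $\mu(t)\le2t^\beta\mu(1)$ for $0<t\le1$. Since $|a(\lambda)|\le C_1\mu(|\lambda|)/\delta$, this proves (4.1) for $|\lambda|\le1$. □

In higher dimensions, (A2) gives no uniform bound on the angle between $v-w$ and $F(v)-F(w)$, as an ill-conditioned positive definite matrix shows. Lemma 4.1 therefore applies only on each complex line separately. The symmetry condition connects different lines. To exploit it we use a classical result.

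**Ásgeirsson's mean value theorem** [19]. *If $\omega\in C^2(\mathbb R^2\times\mathbb R^2)$ has equal Laplacians with respect to its two arguments, then $\omega(\cdot,0)$ and $\omega(0,\cdot)$ have the same mean over each circle centred at the origin.*

**Theorem 4.1** *Under Assumption 3.1, the following inequalities hold for all $v,h,g\in\mathbb C^n$ and $\lambda\in\mathbb C$, with constants that depend only on $\theta$:*

$$D_v(\lambda h)\le C\max\{|\lambda|^{1+\beta},|\lambda|^{1+q}\}\,D_v(h), \tag{4.3}$$

$$|g^*(F(v+h)-F(v))|+D_v(h+g)+D_{v+h}(g)\le C\,\big(D_v(h)+D_v(g)\big), \tag{4.4}$$

$$C^{-1}D_v(h)\le D_v(\operatorname{Re}h)+D_v(\operatorname{Im}h)\le C\,D_v(h). \tag{4.5}$$

*Proof* All three inequalities pass to locally uniform limits, so we may assume that $F$ is smooth.

*Proof of (4.3).* For $h\ne0$, Lemma 4.1 applies to $a(\lambda)=h^*F(v+\lambda h)$. It remains to note that $D_v(\lambda h)\le|\lambda|\,|a(\lambda)-a(0)|$ and $|a(1)-a(0)|\le D_v(h)/\delta$.

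*Proof of (4.4).* Put $h_1=h$, $h_2=g$ and $M=D_v(h)+D_v(g)$. Define $f=(f_1,f_2)^T:\mathbb C^2\to\mathbb C^2$ by

$$f_j(\lambda_1,\lambda_2)=h_j^*\,[F(v+\lambda_1h_1+\lambda_2h_2)-F(v)] . \tag{4.6}$$

Write $\partial_j=\partial/\partial\lambda_j$ and $\bar\partial_j=\partial/\partial\bar\lambda_j$. Condition (A2) and the symmetry of $F_{\bar v}$ give

$$(\lambda-\lambda')^*(f(\lambda)-f(\lambda'))\in\Sigma_\theta\cup\{0\},\qquad \bar\partial_2f_1=\bar h_1^TF_{\bar v}\bar h_2=\bar\partial_1f_2 . \tag{4.7}$$

We claim that $\|f\|\le CM$ on the bidisc $|\lambda_1|,|\lambda_2|\le1$. This suffices, because the three terms on the left of (4.4) are

$$|f_2(1,0)|,\qquad \operatorname{Re}[f_1(1,1)+f_2(1,1)],\qquad \operatorname{Re}[f_2(1,1)-f_2(1,0)] .$$

Let $\mu$ and $\nu$ be independent and uniformly distributed on the circle $|z|=6$, and let $\mathbb E$ denote the average. By (4.3) and (A2),

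$$|f_1(\mu,0)|+|f_2(0,\nu)|\le CM . \tag{4.8}$$

Set

$$Y=\bar\mu f_1(\mu,0)+\bar\nu f_2(0,\nu),\qquad X=\bar\mu f_1(0,\nu)+\bar\nu f_2(\mu,0).$$

Applying (4.7) to $(\mu,0)$ and $(0,\nu)$ gives $\delta|Y-X|\le\operatorname{Re}(Y-X)$. Since $\mathbb EX=0$ and $|Y|\le CM$, we obtain $\mathbb E|X|\le CM$.

Now put

$$c=\tfrac1{36}\,\mathbb E[\nu f_1(0,\nu)],\qquad \tilde f(\lambda)=f(\lambda)-c\,(\bar\lambda_2,-\bar\lambda_1)^T .$$

Then $X=\bar\mu\tilde f_1(0,\nu)+\bar\nu\tilde f_2(\mu,0)$, and the average of $\nu X/36$ over $\nu$ alone equals $\tilde f_2(\mu,0)$. The second identity gives $\mathbb E|\tilde f_2(\mu,0)|\le CM$. The first then gives $\mathbb E|\tilde f_1(0,\nu)|\le CM$. Together with (4.8), this yields

$$\mathbb E\|\tilde f(\mu,0)\|+\mathbb E\|\tilde f(0,\nu)\|\le CM . \tag{4.9}$$

The subtracted map is real-linear, and $\lambda^*(\bar\lambda_2,-\bar\lambda_1)^T=0$. Hence $\tilde f$, like $f$, is monotone. Let $\lambda$ lie in the bidisc and suppose that $|\tilde f_1(\lambda)|\ge|\tilde f_2(\lambda)|$; the other case is symmetric. On one third of the circle we have $\operatorname{Re}(\bar\mu\tilde f_1(\lambda))\ge3|\tilde f_1(\lambda)|$. For these $\mu$ and $\xi=(\mu,0)^T$,

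$$|\tilde f_1(\lambda)|\le\langle\xi-\lambda,\tilde f(\lambda)\rangle\le\langle\xi-\lambda,\tilde f(\xi)\rangle\le8\|\tilde f(\xi)\| .$$

Averaging over this arc and using (4.9), we get $\|\tilde f\|\le CM$ on the bidisc.

Finally, (4.7) gives $\bar\partial_1\tilde f_2-\bar\partial_2\tilde f_1=2c$. Multiply by a fixed smooth function with integral one and compact support in the bidisc, and integrate by parts. This gives $|c|\le CM$ and proves the claim.

*Proof of (4.5).* Use (4.6) with $h_1=h$ and $h_2=\bar h$. Since $F_v$ is symmetric,

$$\omega:=\partial_1f_1=\bar h^TF_vh=h^TF_v\bar h=\partial_2f_2 .$$

By (4.7),

$$\partial_1\bar\partial_1\omega=\partial_1\partial_2\bar\partial_1f_2=\partial_1\partial_2\bar\partial_2f_1=\partial_2\bar\partial_2\omega .$$

Ásgeirsson's theorem shows that $\omega(\cdot,0)$ and $\omega(0,\cdot)$ have the same integral over the unit disc. By Green's formula, these integrals are

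$$\frac12\int_0^{2\pi}e^{-is}f_1(e^{is},0)\,ds\qquad\text{and}\qquad\frac12\int_0^{2\pi}e^{-is}f_2(0,e^{is})\,ds .$$

Taking real parts, we obtain

$$\int_0^{2\pi}D_v(e^{is}h)\,ds=\int_0^{2\pi}D_v(e^{is}\bar h)\,ds .$$

By (4.3) with $|\lambda|=1$, this implies $D_v(\bar h)\le CD_v(h)$. Now apply (4.3) and (4.4) to $\operatorname{Re}h=(h+\bar h)/2$, to $\operatorname{Im}h=(h-\bar h)/(2i)$, and to $h=\operatorname{Re}h+i\operatorname{Im}h$. □

**Lemma 4.2** *The map $F$ has exactly one zero $v_*$, and every $P_v$ is a bijection of $\mathbb R^n$. Moreover, for all $v,w,h\in\mathbb C^n$,*

$$D_w(h)\le\varepsilon D(v,w)+C_\varepsilon D_v(h), \tag{4.10}$$

$$|h^*(F(w)-F(v))|\le\varepsilon D_v(h)+C_\varepsilon D(v,w). \tag{4.11}$$

*Proof* By (4.3) and compactness of the unit sphere, there is $c(F,v)>0$ such that

$$D_v(h)\ge c(F,v)\min\{\|h\|^{1+\beta},\|h\|^{1+q}\}. \tag{4.12}$$

Thus $F$ and $P_v$ are continuous and coercive, hence surjective by Brouwer's theorem. They are injective by (A2).

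For $0<t\le1$, (4.3) and (4.4) give

$$D_w(h)\le Ct^{1+\beta}D_w(h/t)\le Ct^{1+\beta}\big(D(v,w)+t^{-1-q}D_v(h)\big)$$

and

$$|h^*(F(w)-F(v))|\le Ct^{-1}\big(D(v,w)+D_v(th)\big)\le Ct^{-1}D(v,w)+Ct^\beta D_v(h).$$

It remains to choose $t$ small in terms of $\varepsilon$ and $\theta$. □

Fix $v$ and write $N=D_v$. For real vectors, let

$$\Delta(x,x')=\Phi_v(x)-\Phi_v(x')-P_v(x')^T(x-x')$$

be the Bregman distance of $\Phi_v$. For complex vectors, put $\Delta(d,d')=\Delta(\operatorname{Re}d,\operatorname{Re}d')+\Delta(\operatorname{Im}d,\operatorname{Im}d')$.

**Lemma 4.3** *Let $d,d'\in\mathbb C^n$, and let $d''$ be either of them. Then*

$$N(d-d')\le\varepsilon N(d'')+C_\varepsilon\Delta(d,d'), \tag{4.13}$$

$$\Delta(d,d')\le\varepsilon N(d'')+C_\varepsilon N(d-d'). \tag{4.14}$$

*In particular, $\Delta(d,0)$ and $\Delta(0,d)$ lie between $C^{-1}N(d)$ and $CN(d)$.*

*Proof* For real $d$ and $d'$,

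$$\Delta(d,d')=\int_0^1D_{v+d'}\big(t(d-d')\big)\,\frac{dt}t .$$

By (4.3), this is comparable to $D(v+d,v+d')$, and hence to $D_{v+d''}(d-d')$. Apply (4.10) in both directions between the base points $v$ and $v+d''$, noting that $D(v,v+d'')=N(d'')$. The complex case follows from (4.5). For the last assertion, take $d''=0$. □

**Theorem 4.2** *For every $\theta\in(0,\pi/2)$ and $\rho\in(0,1)$ there are positive numbers $\alpha_0$, $\sigma_0$ and $L$, depending only on $\theta$ and $\rho$, with the following property. Let $n$ be arbitrary, let $F$ satisfy Assumption 3.1, and suppose that*

$$0<\alpha\le\alpha_0,\qquad 0\le\sigma\le\sigma_0,\qquad \ell\ge L/\alpha .$$

*Then, for every $v_0\in\mathbb C^n$ and every $\Gamma\ge0$, Algorithm 1 satisfies*

$$D(v_{k+1},v_*)\le\rho\,\max\{D(v_k,v_*),\Gamma\},\qquad k=0,1,2,\dots \tag{4.15}$$

*In particular, if $\Gamma=0$, then $D(v_k,v_*)\le\rho^kD(v_0,v_*)$ and $v_k\to v_*$.*

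*Proof* Fix $k$, and put $v=v_k$, $u=v_*-v$ and $E=\max\{D(v,v_*),\Gamma\}$. Thus $N(u)\le E$. Denote the computed and the exact inner solutions by

$$d_l=x_l+iy_l,\qquad \hat d_l=P_v^{-1}(r_l)+iP_v^{-1}(s_l),$$

and set

$$V_l=\Delta(u,\hat d_l),\qquad \Delta_l=\Delta(\hat d_{l+1},\hat d_l),\qquad Z_l=E+V_l+V_{l+1}.$$

We shall show that $V_l$ decays geometrically until it is a small fraction of $E$.

*Step 1: the effect of inexact solves and explicit evaluation.* Lemma 4.3 and Theorem 4.1 give

$$V_0\le CE,\qquad N(\hat d_l)\le C(E+V_l). \tag{4.16}$$

If $\hat x$ minimizes $J$, then $J(x)-J(\hat x)=\Delta(x,\hat x)$ and $-J(\hat x)=\Delta(0,\hat x)$. So (3.1) implies

$$\Delta(d_l,\hat d_l)\le\sigma\big(\Delta(0,\hat d_l)+2\Gamma\big)\le C\sigma(E+V_l).$$

By (4.13) with $d''=\hat d_l$,

$$N(d_l-\hat d_l)\le(\varepsilon+C_\varepsilon\sigma)(E+V_l),\qquad N(\hat d_{l+1}-\hat d_l)\le\varepsilon(E+V_l)+C_\varepsilon\Delta_l . \tag{4.17}$$

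Let $w=v+\hat d_{l+1}$. The sweep (3.2) evaluates $F$ at $w'=v+d_l$ and at $w''=v+x_{l+1}+iy_l$. We have

$$w'-w=(d_l-\hat d_l)-(\hat d_{l+1}-\hat d_l),\qquad w''-w=\operatorname{Re}(d_{l+1}-\hat d_{l+1})+i\operatorname{Im}(w'-w).$$

Use (4.10) to move the base point from $w$ to $v$, noting that $D(v,w)=N(\hat d_{l+1})\le CZ_l$. Then Theorem 4.1 and (4.17) give

$$D(w,w')+D(w,w'')\le(\varepsilon+C_\varepsilon\sigma)Z_l+C_\varepsilon\Delta_l . \tag{4.18}$$

*Step 2: one sweep.* Put $g=w-v_*=\hat d_{l+1}-u$. Expanding the definition of $\Delta$ and using (3.2), we obtain the three-point identity

$$V_{l+1}=V_l-\Delta_l-\alpha G_l,\qquad G_l=\langle\operatorname{Re}g,F(w')\rangle+\langle i\operatorname{Im}g,F(w'')\rangle . \tag{4.19}$$

If $w'$ and $w''$ are both replaced by $w$, then $G_l$ becomes $\langle g,F(w)\rangle=D(w,v_*)$. By (4.3) and (4.5),

$$D_w(\operatorname{Re}g)+D_w(i\operatorname{Im}g)\le CD_w(-g)=CD(w,v_*).$$

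Hence (4.11), with base point $w$ and a small fixed $\varepsilon$, yields

$$G_l\ge\tfrac12D(w,v_*)-C\,\big[D(w,w')+D(w,w'')\big]. \tag{4.20}$$

Let $\eta\in(0,1)$, to be fixed in Step 4. Apply (4.14) with $d''=u$, and then use (4.10) to move the base point from $v$ to $v_*$. This gives a number $K=K(\theta,\eta)\ge1$ such that

$$V_{l+1}\le\eta E+K\,D(w,v_*). \tag{4.21}$$

Combining (4.18)–(4.21), we find

$$V_{l+1}\le V_l-(1-\alpha C_\varepsilon)\Delta_l-\frac{\alpha}{2K}(V_{l+1}-\eta E)+\alpha(\varepsilon+C_\varepsilon\sigma)Z_l . \tag{4.22}$$

*Step 3: the inner loop.* In (4.22) take $\varepsilon=\eta/(16K)$, and set

$$\alpha_0=\min\{1,1/C_\varepsilon\},\qquad \sigma_0=\min\{\eta,\varepsilon/C_\varepsilon\},\qquad \kappa=\alpha/(8K)\le1/8 .$$

The last term of (4.22) is then at most $\kappa\eta Z_l$. Therefore

$$(1+3\kappa)V_{l+1}\le(1+\kappa)V_l+5\kappa\eta E .$$

Since $(1+\kappa)/(1+3\kappa)\le e^{-\kappa}$ and $V_0\le CE$, induction gives

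$$V_l\le\big(Ce^{-\kappa l}+\tfrac52\eta\big)E . \tag{4.23}$$

Hence $V_\ell\le3\eta E$ as soon as $\alpha\ell\ge L$, where $L$ depends only on $\theta$ and $\eta$. For later use, we note that (4.16), (4.17) and (4.23) also give

$$N(d_l)+N(\hat d_l)\le CE,\qquad 0\le l\le\ell . \tag{4.24}$$

*Step 4: the outer step.* We have $D(v_{k+1},v_*)=D_{v_*}(d_\ell-u)$. Move the base point to $v$ by (4.10), and write $d_\ell-u=(d_\ell-\hat d_\ell)+(\hat d_\ell-u)$. Apply (4.17) to the first term, and (4.13) with $d''=u$ to the second. This gives

$$D(v_{k+1},v_*)\le\tfrac\rho2E+C_\rho(V_\ell+\sigma E),$$

where $C_\rho\ge1$ depends only on $\theta$ and $\rho$, and not on $\eta$. The choice $\eta=\rho/(8C_\rho)$ proves (4.15). For $\Gamma=0$, the convergence of $v_k$ follows from (4.12). □

The constants of Theorem 4.2 need not be known in advance, because the error can be estimated. Define

$$\mathcal E(v)=\max_{x,y\in\mathbb R^n}\big\{-\langle x+iy,F(v)\rangle-\Phi_v(x)-\Phi_v(y)\big\}.$$

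Evaluating $\mathcal E(v)$ requires two real convex minimizations.

**Corollary 4.1** *Under Assumption 3.1, for every $v\in\mathbb C^n$,*

$$C^{-1}D(v,v_*)\le\mathcal E(v)\le C\,D(v,v_*). \tag{4.25}$$

*Suppose that the real problems are solved exactly. From $v_k$, try one outer step with $(\alpha,\ell)=(2^{-j},4^j)$ for $j=0,1,\dots$, and accept the first result that at least halves $\mathcal E$. Then the number of real problems per accepted step is bounded in terms of $\theta$ alone.*

*Proof* For $d=x+iy$, Lemma 4.3 shows that $\Phi_v(x)+\Phi_v(y)=\Delta(d,0)$ is comparable to $D_v(d)$. The upper bound in (4.25) follows from (4.11) with $w=v_*$. For the lower bound, take $d=t(v_*-v)$. By (4.3), this gives $\mathcal E(v)\ge(t-Ct^{1+\beta})D(v,v_*)$, and we choose $t$ small.

Now apply Theorem 4.2 with $\Gamma=0$ and $\rho=1/(2C^2)$, where $C\ge1$ is the constant in (4.25). A trial is accepted at the latest when $2^{-j}\le\alpha_0$ and $2^j\ge L$. □

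Any other candidate, such as a modified Newton-PBS step, may be submitted to the same test first. The global linear rate is unaffected.

## 5 Complexity and examples

### 5.1 Nonlinear networks

Consider a connected graph with vertices $0,1,\dots,n$ and $m$ edges, where parallel edges are allowed. Vertex $0$ is the ground. Let $B\in\mathbb R^{m\times n}$ be the incidence matrix with the ground column deleted, and let

$$F(v)=B^Ta(Bv)-b,\qquad a(z)=(a_e(z_e))_{e=1}^m . \tag{5.1}$$

This form includes the five-point discretizations of semilinear equations. Their diagonal terms correspond to edges that end at the ground.

**Assumption 5.1** After a common rotation, all divided differences of every $a_e:\mathbb C\to\mathbb C$ lie in $\Sigma_\theta$. For a given $U\ge1$, we have $a_e(0)=0$, $U^{-1}\le|a_e(1)|\le U$ and $\|b\|_\infty\le U$.

Under this assumption, the laws $a_e$ are continuous by Lemma 4.1. Both Jacobians of $F$ have the form $B^T\operatorname{diag}(\cdot)B$, and $B$ is injective. Hence Assumption 3.1 holds. We charge unit cost for an arithmetic operation, a comparison, a rounding, or an evaluation of one $a_e$.

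We use the following result of Chen, Kyng, Liu, Peng, Probst Gutenberg and Sachdeva [20, Theorem 1.1 and Appendix D]. On a graph with $m'$ arcs and integer data bounded by $U'$, an exact minimum-cost flow can be computed with high probability in time $(m')^{1+o(1)}\log^2U'$. Shortest paths with possibly negative arc lengths can be computed within the same bound.

**Theorem 5.1** *Fix $\theta\in(0,\pi/2)$, let Assumption 5.1 hold, and let $0<\tau\le1$ and $\Lambda=2mU/\tau$. The implied constants below depend only on $\theta$.*

*(a) A vector $v$ with $\|v-v_*\|_\infty\le\tau$ can be computed in expected time $m^{1+o(1)}\log^{O(1)}\Lambda$.*

*(b) Suppose that $a_e(z)=c_ez$ on every edge that does not end at the ground. Then such a vector can be computed with $O(m\log^2\Lambda)$ operations and $O(\log^2\Lambda)$ solves of real symmetric positive definite linear systems. Each of their matrices is one fixed graph Laplacian plus a nonnegative diagonal matrix.*

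*Proof* Run Algorithm 1 with $v_0=0$ and a tolerance $\Gamma\le1$ to be chosen below. Take $\alpha=\alpha_0$, $\sigma=\sigma_0$ and $\ell=\lceil L/\alpha_0\rceil$ from Theorem 4.2 with $\rho=1/2$.

*Bounds on the iterates.* Let $R\ge1$ and $|z|,|z'|\le R$. Choose $z_0\in\{0,1\}$ with $|z-z_0|\ge1/2$. Applying (4.1) at the base points $0$, $z_0$ and $z$, we get

$$|a_e(z)|\le CUR^q,\qquad |a_e(z)-a_e(z')|\ge\frac{|z-z'|^q}{CUR^q}. \tag{5.2}$$

For $|t|\ge1$, (4.1) also gives $|a_e(z+t)-a_e(z)|\ge C^{-1}|t|^\beta|a_e(z+1)-a_e(z)|$. Furthermore, $\|h\|_\infty\le n\|Bh\|_\infty$, and with $z=Bw$,

$$D_w(h)\ge\delta\max_e|(Bh)_e|\,\big|a_e(z_e+(Bh)_e)-a_e(z_e)\big| . \tag{5.3}$$

It follows that

$$D_w(h)\ge\Lambda^{-O(1)}\|h\|_\infty^{1+\beta}\qquad\text{if }\|w\|_\infty\le\Lambda^{O(1)}\text{ and }\|h\|_\infty\ge n . \tag{5.4}$$

Since $D_0(v_*)=\langle v_*,b\rangle\le nU\|v_*\|_\infty$, both $\|v_*\|_\infty$ and $D(0,v_*)$ are at most $\Lambda^{O(1)}$. By (4.15), (4.24) and (5.4), all of $v_*$, $v_k$, $d_l$ and $\hat d_l$ are bounded in the maximum norm by an integer $R=\Lambda^{O(1)}$ that does not depend on $\Gamma$.

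By (5.2) and (5.3), we can choose $\Gamma=\Lambda^{-O(1)}$ so that $D(v_k,v_*)\le\Gamma$ implies $\|v_k-v_*\|_\infty\le\tau$. Theorem 4.2 now shows that $O(\log\Lambda)$ real problems suffice.

It remains to achieve (3.1) for one problem $P_{v_k}(x)=r$, assuming inductively that it was achieved for all earlier ones. The run could be continued with exact solves, so the exact solution satisfies $\|\hat x\|_\infty\le R$. By (5.2), $\|r\|_\infty\le\Lambda^{O(1)}$.

*Proof of (a).* With $z=Bv_k$, we have $\Phi_{v_k}(x)=\sum_e\phi_e((Bx)_e)$, where

$$\phi_e(t)=\int_0^tp_e(s)\,ds,\qquad p_e(t)=\operatorname{Re}[a_e(z_e+t)-a_e(z_e)] .$$

Take breakpoints $t_j=2R(1+\sigma)^{j-j_*}$ for $0\le j\le j_*$. Let $\tilde p_e$ vanish on $(-t_0,t_0)$, and let it equal $p_e(\pm t_j)$ when $t_j\le\pm t<t_{j+1}$. Let $\tilde\phi_e$ be its primitive vanishing at $0$. Since $p_e$ is increasing and $p_e(0)=0$, for $|t|\le2R$ we have

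$$(1+\sigma)\,\phi_e\Big(\frac t{1+\sigma}\Big)-\Lambda^{O(1)}t_0\le\tilde\phi_e(t)\le\phi_e(t).$$

Choose $j_*=O(\log\Lambda)$ so that the error terms, summed over all edges, are at most $\sigma\Gamma/2$. Suppose that $\tilde x$ minimizes

$$\tilde J(x)=\sum_e\tilde\phi_e((Bx)_e)-r^Tx\qquad\text{subject to }\|Bx\|_\infty\le2R$$

to within $\sigma\Gamma/2$. Since $\hat x$ is feasible, the vector $x=\tilde x/(1+\sigma)$ satisfies $(1+\sigma)J(x)\le J(\hat x)+\sigma\Gamma$. Because $J(\hat x)\le0$, this implies (3.1).

Give the ground the potential $0$. Then $\tilde J(x)+r^Tx$ is a sum of $O(m\log\Lambda)$ terms of the form $u\max\{x_i-x_j-c,0\}$, where $c>0$ is a breakpoint and $u\ge0$ is a jump of some $\tilde p_e$. Minimizing $\tilde J$ is therefore the linear programming dual of a minimum-cost flow problem. That problem has supplies $r$, balanced at the ground, and one arc $(i,j)$ of capacity $u$ and cost $c$ for each term. Each edge constraint contributes two opposite arcs of cost $2R$ and infinite capacity.

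Round the data upwards to multiples of $1/M$, for a sufficiently large integer $M=\Lambda^{O(1)}$. This preserves the constraint on $x$ and changes $\tilde J$ by at most $\sigma\Gamma/4$ on the feasible set. Since the costs are positive, optimal flows are acyclic. The infinite capacities can thus be replaced by $\|r\|_1+1$, and those arcs are never saturated.

After scaling, the data are integers of size $\Lambda^{O(1)}$. By [20] we compute an optimal flow, and then optimal potentials $\tilde x$ from shortest paths in its residual graph. Optimality can be checked in linear time by complementary slackness, so failed randomized runs are repeated. This proves (a).

*Proof of (b).* Now $P_{v_k}(x)=Hx+p(x)$, where $H$ is the Laplacian on $\{1,\dots,n\}$ with weights $\operatorname{Re}c_e>0$ and $p(x)_i=p_i(x_i)$. If vertex $i$ has no edge to the ground, then $p_i=0$. Otherwise $p_i$ is the real part, along the real axis, of a map whose divided differences lie in $\Sigma_\theta$. By Lemma 4.1, there is $c=c(\theta)\in(0,1]$ such that

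$$|p_i(t)-p_i(t-s)|\ge c\,[p_i(t+\varrho)-p_i(t-\varrho)]\qquad\text{whenever }\varrho/2\le|s|\le\varrho . \tag{5.5}$$

Suppose that $g=x-\hat x$ satisfies $\|g\|_\infty\le\varrho$. Put

$$\omega_i=\frac2\varrho\,[p_i(x_i+\varrho)-p_i(x_i-\varrho)],\qquad \Omega=\operatorname{diag}(\omega_i),$$

and solve

$$(H+\Omega)x^+=\Omega x-p(x)+r .$$

Then $(H+\Omega)(x^+-\hat x)=\Omega g-(p(x)-p(\hat x))$. The $i$th entry on the right is a difference of two numbers of the same sign. The first has modulus $\omega_i|g_i|$. The second has modulus at most $\omega_i\varrho/2$, and by (5.5) at least $c\,\omega_i\varrho/2$ if $|g_i|\ge\varrho/2$. So the entry has modulus at most $(1-c/2)\omega_i\varrho$.

The matrix $H+\Omega$ is the grounded Laplacian of a connected graph. It is thus positive definite and has a nonnegative inverse. Since $(H+\Omega)^{-1}\Omega\mathbf 1=\mathbf 1$, we conclude that

$$\|x^+-\hat x\|_\infty\le(1-c/2)\varrho .$$

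Start from $x=0$ and $\varrho=R$, and multiply $\varrho$ by $1-c/2$ after each solve. By (5.2), $J(x)-J(\hat x)\le\Lambda^{O(1)}\|x-\hat x\|_\infty$. Hence (3.1) holds after $O(\log\Lambda)$ linear solves. □

### 5.2 Examples

**Example 5.1** Consider the discrete complex Ginzburg–Landau system

$$F(v)=(W+iT)v+c\,(|v_j|^{p-1}v_j)_{j=1}^n-b .$$

Here $W$ and $T$ are as in (1.2), $c\ne0$ lies in the closed first quadrant, and $p>0$. Condition (A1) is immediate. At $z\ne0$, the derivative of $|z|^{p-1}z$ in the direction $h$ is

$$|z|^{p-1}\Big(\frac{p+1}2\,h+\frac{p-1}2\,\frac{z^2}{|z|^2}\,\bar h\Big).$$

Integrating along segments shows that the arguments of the divided differences have modulus at most $\vartheta=\arcsin(|p-1|/(p+1))$. Hence (A2) holds with

$$\theta=\pi/4+\vartheta/2<\pi/2 .$$

For the cubic equation, $\theta=\pi/3$. Thus, for each $p$, one choice of $\alpha$, $\ell$ and $\sigma$ serves all $n$, $W$, $T$, $c$, $b$ and $v_0$. If $W$ and $T$ are diagonally dominant with nonpositive off-diagonal entries, Theorem 5.1(b) applies as well.

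**Example 5.2** The modified Newton method does not share this guarantee. The scalar map $F(v)=|v|^{-2/3}v$ satisfies Assumption 3.1 with $\theta=\pi/6$. With the exact real Jacobian, (1.3) gives $u_k=-2v_k$ and

$$v_{k+1}=(3\cdot2^{1/3}-2)\,v_k\approx1.78\,v_k .$$

It diverges from every $v_0\ne0$.

**Example 5.3** Neither symmetry in (A1) can be dropped from Theorem 4.2. Let $Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and use exact solves. In both of the following cases, $P_v$ is the identity and (A2) holds for every $\theta$.

For $F(v)=v+itQ\bar v$ with $t>0$, only $F_{\bar v}$ fails to be symmetric. The real $4\times4$ matrix of one sweep has trace $4(1-\alpha)-2\alpha^2t^2$. For any fixed $\alpha$, its spectral radius exceeds one when $t$ is large.

For $F(v)=(I+itQ)v$ with $0<t<1$, only $F_v$ fails to be symmetric. At $t=1$ the matrix is singular, so one sweep has an eigenvalue that tends to $1$ as $t\to1$. Hence no fixed $\alpha$ and $\ell$ give a uniform contraction.

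## 6 Conclusions

Under the symmetry and sector conditions on $\mathbb C^n$, a complex nonlinear system costs a bounded number of approximate real convex minimizations per digit of energy error, from any starting point. The bound depends only on the sector angle, just as in the linear theory. The inequalities that replace Lipschitz and conditioning assumptions follow from the two conditions themselves. For networks with sectorial edge laws and a fixed angle, the reduction gives almost-linear expected time, up to polylogarithmic factors.

These results are theoretical, and we report no numerical experiments. The constants are computable but far too large to recommend as practical parameters; Corollary 4.1 gives a way to avoid using them. For general $F$ the real subproblems remain nonlinear, and we have bounded their cost only for networks. Non-affine holomorphic maps are covered only after a cutoff such as that of Remark 3.1. It remains open whether the number of real problems per digit can be made polynomial in $1/\cos\theta$.
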